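# The cost of nonsmoothness in primal-dual dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case cost of following a primal-dual dynamics over unit time, for convex quadratic programs with affine inequality constraints and normalized data. Let the dimension be at most $n$ and the accuracy be $n^{-r}$, with $r$ between an absolute constant and $n$. The smallest piecewise polynomial approximation of a trajectory has worst-case size $n^{\Theta(\sqrt r)}$ for both the projected and the max-based dynamics. The size is $n^{\Theta(\log r)}$ for the continuously differentiable dynamics of a cubic augmented Lagrangian, and $O(r\log n)$ for the smooth projection-free dynamics of Ni, Qiu and Xiao. These bounds are unconditional. For inputs of length at most $n$, the exponents $\sqrt r$ and $\log r$ also govern the time needed to compute the final state; here the lower bounds assume the exponential time hypothesis and a large fixed $r$. When the number of required digits is given in unary, computing the final state is PSPACE-complete for the projected and max-based dynamics, and takes polynomial time for the smooth one. All lower bounds hold for minimizing $\|x\|^2/2$ under well-conditioned, linearly independent constraints.

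## 1. INTRODUCTION

Primal-dual dynamics solve a constrained convex program by moving the decision variable down, and the multiplier up, the gradient of a Lagrangian. They go back to Arrow, Hurwicz and Uzawa [2], and serve both as algorithms and as models of networked systems [3]. The designs differ mainly in their treatment of inequality constraints. The classical one projects the velocity of the multiplier and is discontinuous. The quadratic augmented Lagrangian replaces the projection with a max operator and gives a Lipschitz field [4, 5, 6]. Higher powers give differentiable fields [7], and multiplicative updates give analytic ones [1, 8].

Ni, Qiu and Xiao [1] proposed a dynamics of the last kind. One of their arguments is that a smooth field is cheaper to simulate, and they object to the max operator as well as to the projection. They prove no theorem on this point. It is therefore natural to ask whether the advantage survives the best possible integrator, how large it is, and how much smoothness it requires. The answers are not evident. On a quadratic program, the projected and max-based dynamics are affine between switches, whereas the smooth dynamics is nonlinear throughout.

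Work on nonsmooth integration has concentrated on event detection and on schemes of fixed order [9, 10]. For continuous-time Markov games, Fearnley, Rabe, Schewe and Zhang [11] obtained every order from piecewise polynomial Picard iterates. They bounded the number of pieces, but did not expect that bound to be tight. On the negative side, Kawamura [12] proved that a polynomial-time computable Lipschitz field can have a PSPACE-complete solution, and this remains true for continuously differentiable fields [13]. Those fields have exponentially many oscillations built into them. A primal-dual field has one kink per constraint, and any two constraints act on each other symmetrically. To our knowledge, no superpolynomial lower bound was known for simulating such a field over a bounded horizon.

This paper answers the three questions for convex quadratic programs with affine inequality constraints, normalized data, unit gains and horizon $[0,1]$. Its contributions are the following, where $n$ bounds the dimension, the accuracy is $n^{-r}$, and $r_0\le r\le n$ for an absolute constant $r_0$.

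- Firstly, the worst-case size of a piecewise polynomial approximation is $n^{\Theta(\sqrt r)}$ for the projected and the max-based dynamics, against $O(r\log n)$ for the dynamics of [1]. The lower bound applies to every integrator with piecewise polynomial output, however it chooses its steps and orders.
- Secondly, one continuous derivative changes the law. For the cubic augmented Lagrangian the size is $n^{\Theta(\log r)}$.
- Lastly, these exponents also describe the time needed to compute just the final state from an input of length at most $n$. The time lower bounds assume the exponential time hypothesis (ETH) and a large fixed $r$. With the precision given in unary, the problem is PSPACE-complete for the projected and max-based dynamics.

Several ingredients are borrowed. The bound for the smooth dynamics is the classical Taylor method [14]. The $n^{O(\sqrt r)}$ bound adapts the iteration of [11], and the polynomial space bound follows Ko [15]. Multiplying oscillations by composition is familiar from deep networks [16], and evaluating quantifiers by adding and then subtracting integrals is due to Kawamura [12]. Rapidly decreasing scales were used to embed directed circuits in symmetric systems in [17, 18]. The main new device is a pulse generator that converts an offset in its input into a pure time shift, up to a second-order error. It is what makes the lower bounds match the upper bounds.

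Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 proves the bounds, which are assembled in Theorems 4.8 and 4.9. Section 5 applies them to methods of fixed order, and Section 6 concludes.

## 2. Preliminaries

The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. Positive parts $[u]_+$ and powers of vectors are taken componentwise, as are the product $\odot$ and the quotient $\oslash$. The letters $C,c$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are absolute, and $\log$ has base two.

Put $[u]^+_\lambda=u$ if $\lambda>0$ and $[u]^+_\lambda=[u]_+$ if $\lambda=0$. For integrable $u$, the nonnegative absolutely continuous solution of $\dot\lambda=[u]^+_\lambda$ is given by Skorokhod's formula [21],

$$\lambda(t)=\max\Big\{\lambda(0)+\int_0^tu,\ \max_{0\le s\le t}\int_s^tu\Big\}.\tag{2.1}$$

We use three operators on scalar signals,

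$$N_1u=[u]_+,\qquad N_2u(t)=\max_{0\le s\le t}\int_s^tu,\qquad N_3u=[u]_+^2 .$$

The first two are 1-Lipschitz in the supremum norm on $[0,1]$. The signal $N_2u$ can be restarted at any time at which it vanishes.

A *piecewise polynomial curve* consists of a partition of $[0,1]$ into intervals and a vector polynomial on each interval. Continuity is not required. Its *size* is the sum, over the intervals, of one plus the degree. It is an *$\varepsilon$-approximation* of $z$ if it is within $\varepsilon$ of $z(t)$ for all $t\in[0,1]$. A polynomial of degree $d$ alternates in sign at no more than $d+1$ points. Hence a scalar curve that alternates in sign at $Z$ points has size at least $Z$.

The ETH [19] asserts that, for some $c_{\rm E}>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas in $n'$ variables in time $O(2^{c_{\rm E}n'})$. Deciding sentences $\exists\xi_1\forall\xi_2\cdots\exists\xi_k\,\phi$, with $k$ odd and $\phi$ in 3-CNF, is PSPACE-complete [20].

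## 3. Problem formulation

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)=Ax-b\preceq0,\tag{3.1}$$

where $f$ is a convex quadratic function. An *instance* consists of (3.1) and an initial value of $z=(x,\lambda)$. Its dimension is that of $z$.

**Assumption 1.** The data are rational, $\|\nabla^2f\|,\|A\|\le2$, $\|\nabla f(0)\|,\|b\|,\|z(0)\|\le1$, and $\lambda(0)\succeq0$.

The four dynamics share the primal equation $\dot x=-\nabla f(x)-A^\top\nu$, and differ as follows:

$$
\begin{array}{lll}
{\rm(P)}&\nu=\lambda,&\dot\lambda=[g(x)]^+_\lambda,\\
{\rm(M)}&\nu=[\lambda+g(x)]_+,&\dot\lambda=\nu-\lambda,\\
{\rm(C)}&\nu=[\lambda+g(x)]_+^2,&\dot\lambda=\nu-\lambda^2,\\
{\rm(S)}&\nu=\lambda,&\dot\lambda=[\lambda\oslash(1+\lambda)]\odot g(x).
\end{array}
$$

Here (P) is the projected dynamics. The max-based dynamics (M) is that of [4], and also the proximal augmented Lagrangian flow [5] for the indicator of $\{y\preceq b\}$. The dynamics (C) is descent-ascent on the cubic Lagrangian $f+\frac13\sum_i([\lambda_i+g_i]_+^3-\lambda_i^3)$, which belongs to the family in [7]. Finally, (S) is the dynamics of [1] for (3.1), with its parameter $\eta$ equal to one.

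In each case $\lambda(t)\succeq0$ and $\|z(t)\|\le C$ on $[0,1]$. For (P), (M) and (S), the bound follows from linear growth of the field. For (C), put $u=[\lambda+g]_+$ and $V=\frac12\|x\|^2+\frac14\|\lambda\|^2$. Then

$$\dot V\le-\nabla f(0)^\top x-b^\top u^2-\sum_i(u_i-\lambda_i)^2(u_i+\lambda_i/2)\le C(1+V).$$

We study two measures of cost. For a dynamics X, let $K_{\rm X}(n,r)$ be the least number such that every instance of dimension at most $n$ satisfying Assumption 1 has an $n^{-r}$-approximation of at most that size. The *endpoint problem* is to compute, on a Turing machine, a rational vector within a prescribed distance of $z(1)$. Throughout, $n$ and $r$ are integers and $r_0$ is a sufficiently large absolute constant.

The lower bounds use only *nearest-point instances*, which satisfy Assumption 1 and

$$f(x)=\tfrac12\|x\|^2,\qquad I\preceq AA^\top\preceq2I,\qquad\lambda(0)=0 .$$

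## 4. Optimization dynamics and complexity analysis

### 4.1. Design of integrators

Assumption 1 is in force in this subsection.

**Lemma 4.1.** *For $p\ge1$, the trajectory of* (S) *has a $2^{-p}$-approximation of size $O(p)$, computable in time polynomial in $p$ and the input length.*

**Proof:** At complex points within $1/2$ of the trajectory, $|1+\lambda_i|\ge1/2$. The field is therefore holomorphic there, with absolute bounds on its norm and derivative. Hence, for an absolute $t_0>0$, the solution from any point within $1/4$ of the trajectory is holomorphic and bounded on the disc $|t|\le2t_0$. By Cauchy's estimate, its Taylor polynomial of degree $d$ has error at most $C2^{-d}$ on $[0,t_0]$.

The $j$th derivative of the solution is an integer polynomial of degree $O(j)$ in the data, the starting point and the numbers $1/(1+\lambda_i)$. The Taylor coefficients thus have polynomial bit length, and the power series recursion computes them in polynomial time. Take $\lceil1/t_0\rceil$ steps with $d=p+C$, rounding after each step. ∎

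For (C), an approximate trajectory predicts the switches well enough to square its own error.

**Lemma 4.2.** *For $r_0\le r\le n$, one has $K_{\rm C}(n,r)\le n^{O(\log r)}$. For inputs of length at most $n$, such an approximation is computable in time $n^{O(\log r)}$.*

**Proof:** Let $\tilde z$ be a $\Delta$-approximation with $Z$ pieces of degree at most $d$, where $\Delta$ is small. Put $y=\lambda+g(x)$ and $\tilde y=\tilde\lambda+g(\tilde x)$. Cutting at the sign changes of the components of $\tilde y$ gives $O(ndZ)$ intervals. In the field $F$ of (C), replace $[y_i]_+^2$ by $y_i^2$ when $\tilde y_i(t)>0$, and by zero otherwise. This gives a field $F_t$ that is a fixed polynomial on each interval.

If the choice for component $i$ is wrong at $z(t)$, then $|y_i|\le|y_i-\tilde y_i|$. Consequently

$$\|F_t(z(t))-F(z(t))\|\le C\|y-\tilde y\|^2\le C\Delta^2 .$$

The fields $F_t$ are uniformly Lipschitz near the trajectory. By Gronwall's inequality, the solution of $\dot{\hat z}=F_t(\hat z)$ with $\hat z(0)=z(0)$ is within $C\Delta^2$ of $z$.

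To compute it, use root isolation to enclose the cuts in rational intervals of total length at most $\Delta^2$, and choose the signs arbitrarily there. This adds $O(\Delta^2)$ to the error and leaves $Z'=O(ndZ)$ intervals, which we may assume short enough for the Taylor argument of Lemma 4.1. Integrate on each of them with local error $\Delta^2/Z'$. The result is a $C_1\Delta^2$-approximation with $Z'$ pieces of degree $O(\log(Z'/\Delta))$, where $C_1\ge1$ is absolute.

Start from an Euler polygon with $O(n)$ steps, for which we can take $C_1\Delta=1/n$. After $j$ rounds, $C_1\Delta=n^{-2^j}$, so $\lceil\log r\rceil$ rounds suffice. Inductively, all degrees are at most $n^2$, and each round multiplies the number of pieces by at most $n^4$. Each piece costs $n^{O(1)}$ bit operations. ∎

**Lemma 4.3.** *For $r_0\le r\le n$, one has $K_{\rm P}(n,r),K_{\rm M}(n,r)\le n^{O(\sqrt r)}$. For these two dynamics and inputs of length at most $n$, the endpoint problem with accuracy $n^{-r}$ is solvable in time $n^{O(\sqrt r)}$. Accuracy $2^{-p}$ is attainable in space polynomial in $p$ and the input length.*

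**Proof:** Consider a step of length $h$ from a point $\zeta$. Let $\mathcal T_\zeta w$ be the curve obtained by inserting $w$ into the right-hand side and integrating from $\zeta$. For the multipliers of (P), integration means formula (2.1). That formula and Minkowski's inequality give, for an absolute integer $L$,

$$\|\mathcal T_\zeta w(t)-\mathcal T_{\zeta'}w'(t)\|\le\|\zeta-\zeta'\|+L\int_0^t\|w-w'\| .$$

The solution is the fixed point of $\mathcal T_\zeta$, and the flow is $\exp(Lt)$-Lipschitz. Performing $k$ iterations from the constant curve gives local error $Ch(Lh)^k$, and therefore global error $C(Lh)^k$.

Each iterate is piecewise polynomial of degree at most $k$, and one iteration cuts each piece into $O(nk)$ pieces. For (M), the cuts are roots of polynomials. For (P), let $U$ be the primitive of the integrand in (2.1), with $U(0)=0$. The formula subtracts from $U$ the running minimum of $U$ and $-\lambda(0)$. On an interval where $U$ is monotone, this minimum is first constant and then equal to $U$, so each component needs $O(k)$ cuts. The total size is at most $(k+1)h^{-1}(Cnk)^k$. The choice $k=\lceil\sqrt r\rceil$, $h=n^{-2k}$ proves the size bound.

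For the computation, take a grid of spacing $\eta=h^{k+1}$, and replace each integrand by its value at the preceding grid point. The solution is Lipschitz, so it is a fixed point of the modified contraction up to $Ch\eta$. The error estimate is unchanged. On the grid, the iterates are piecewise polynomials in the grid index, because partial sums of polynomials are polynomials. The same count of pieces applies, and the cuts are now integers, found exactly by root isolation and bisection.

Each iteration increases the bit lengths of the coefficients, over a common denominator, by a polynomial amount. At the end of a step, round to accuracy $h\eta$, keeping the multipliers of (P) nonnegative. Each piece then costs $n^{O(1)}$ bit operations.

For the space bound, take $h=1/(2L)$, $k=p+C$ and $\eta=h2^{-k}$. The value of an iterate at a grid point is obtained by a loop over earlier grid points that calls the preceding iterate. The recursion has depth $O(p)$, and each call stores polynomially many bits. ∎

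### 4.2. Design of a robust clock

The lower bounds are first built in a directed model. A *circuit of type* $q\in\{1,2,3\}$ is a finite system

$$\dot v_i=\beta_i+\sum_jw_{ij}Nv_j,\qquad0\le t\le1,\qquad N=N_q,\tag{4.1}$$

with rational coefficients and initial values. Each node has an integer *depth* $d(i)\ge0$, and $w_{ij}\ne0$ implies $d(j)<d(i)$. The *circuit size* is the number of nodes plus the number of nonzero $w_{ij}$.

A *$\delta$-run* is a solution, from the same initial values, after measurable functions bounded by $\delta$ have been added to the right-hand sides. A run on an initial subinterval extends to $[0,1]$, so estimates for runs also apply to partial runs. An affine combination of nodes can be added as a new node by combining their equations. In a $\delta$-run, the new node differs from the combination by at most $\delta$ times one plus the sum of the absolute coefficients.

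Let $q\in\{1,2\}$ until the end of Lemma 4.5. A *profile* is a compactly supported function of the form

$$\Psi(s)=\sum_a\gamma_a\frac{[s-a]_+^{q+1}}{(q+1)!},$$

with finitely many *knots* $a$. Put $|\Psi|=\sum_a|\gamma_a|$. Compact support is equivalent to

$$\sum_a\gamma_a\,\pi(a)=0\quad\text{for every polynomial $\pi$ of degree at most }q+1.\tag{4.2}$$

Averaging a compactly supported polygon $q$ times over a sliding interval gives a profile. Let $\rho_1,\rho_2$ be obtained in this way, with the interval $[s-\frac18,s+\frac18]$, from the polygons with vertices

$$(0,0),(4,4),(12,4),(13,0)\qquad\text{and}\qquad(6,0),(11,5),(14,5),(15,0).$$

Both are supported inside $J=[-1,16]$, and they agree with the polygons at distance at least $1/4$ from the vertices.

For $a\in[2,3]$, define

$$U_a=\rho_1-a,\quad H=\rho_2\quad(q=1),\qquad U_a(s)=\int_a^s(\rho_1-a),\quad H(s)=\int_2^s\rho_2\quad(q=2).$$

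For fixed $s$, $U_a(s)$ is a polynomial of degree $q$ in $a$. On $[7,9]$, it is a polynomial of degree $q-1$ in $s$, while $H(s)$ equals $s-6$ for $q=1$ and $\frac12(s-6)^2+\frac1{192}$ for $q=2$. For $i=0,\dots,q$, set

$$s_i=7+i,\qquad\kappa_{ai}=\frac{U_a(s_i)}{H(s_i)},\qquad\theta_i=(-1)^{q-i}\binom qiH(s_i),\qquad u_{ai}=\rho_1-a-\kappa_{ai}\rho_2 .$$

The numbers $\kappa_{ai},\theta_i$ are bounded by an absolute constant. Taking $q$th differences of $H$ and $U_a$ gives

$$\sum_i\theta_i=1,\qquad\sum_i\theta_i\kappa_{ai}=0.\tag{4.3}$$

The choice of $\kappa_{ai}$ makes $Nu_{ai}$ switch on at time $a$ and switch off at the common time $s_i$. The weights $\theta_i$ cancel the first-order effect of an offset in $\rho_2$.

**Lemma 4.4.** *There is an absolute $c_0>0$ with the following property. Let $\Psi$ be a profile with knots in $[2,3]$. Let continuous functions $\tilde u_{ai}$ on $J$ and constants $E_1,E_2,\varrho$ satisfy*

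$$|\tilde u_{ai}-u_{ai}-E_1+\kappa_{ai}E_2|\le\varrho,\qquad|E_1|+|E_2|+\varrho\le c_0 .$$

*Then, with $N_2$ started at $s=-1$, one has $N\tilde u_{ai}(16)=0$ and*

$$\int_J\Big|\sum_{a,i}\gamma_a\theta_iN\tilde u_{ai}(s)-\Psi'(s+E_1)\Big|\,ds\le C|\Psi|\,(\varrho+E_1^2+E_2^2).\tag{4.4}$$

**Proof:** Fix $a,i$, and write $u=u_{ai}$, $\kappa=\kappa_{ai}$ and $Y=U_a-\kappa H$. The function $u$ is nondecreasing on $[-1,5]$, equals $s-a$ on $[\frac14,\frac{15}4]$, and is nonincreasing on $[5,10]$. Also $u(5)=4-a\ge1$.

If $q=1$, then $\kappa=(4-a)/(s_i-6)\ge(4-a)/2$. Thus $u$ crosses zero at $s_i$ with slope at most $-1/2$, and $u\le-1$ on $[10,16]$. If $q=2$, then

$$U_a(s_i)\ge(4-a)(s_i-5),\qquad H(s_i)\le\tfrac12(s_i-5)(s_i-6),$$

so $\kappa\ge2(4-a)/(s_i-6)$ and $u\le-1$ on $[s_i,16]$. Both bounds on $u$ use the fact that $\rho_1$ has returned to zero before $\rho_2$ starts to decrease. For $q=2$, the function $Y=\int_a^su$ is concave on $[5,10]$, with $Y(5)\ge c$ and $Y(s_i)=0$. For either $q$, it follows that $Y$ has the sign of $s_i-s$ on $[5,16]$, and that $|Y(s)|\ge c|s-s_i|$ there.

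We claim that, for a small constant $e$,

$$\big\|N(u+e)-\mathbf 1_{[a,s_i]}\big(Y+e(s-a)^{q-1}\big)\big\|_{L^1(J)}\le Ce^2.\tag{4.5}$$

For $q=1$, the two functions agree outside $O(|e|)$-neighborhoods of $a$ and $s_i$, and both are $O(|e|)$ in these neighborhoods.

For $q=2$, the function $u+e$ is negative up to $a-e$, then positive, then negative. Therefore $N(u+e)$ vanishes up to $a-e$, and afterwards equals

$$\Big[\int_{a-e}^s(u+e)\Big]_+=\big[Y+e(s-a)+e^2/2\big]_+ .$$

The difference in (4.5) is $O(e^2)$ pointwise, except on an $O(|e|)$-neighborhood of $s_i$, where it is $O(|e|)$. This proves the claim.

In particular $Nu(10)=0$. Hence $N\tilde u_{ai}(10)\le Cc_0$, while $\tilde u_{ai}\le-1/2$ on $[10,16]$. This gives $N\tilde u_{ai}(16)=0$.

Since $N$ is Lipschitz, it suffices to prove (4.4) for $\varrho=0$. Apply (4.5) with $e=E_1-\kappa_{ai}E_2$, and sum the approximating functions with weights $\gamma_a\theta_i$. For $s\le3$, identity (4.3) shows that the sum equals

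$$\sum_{a\le s}\gamma_a\Big(\frac{(s-a)^q}{q!}+E_1(s-a)^{q-1}\Big)=\Psi'(s)+E_1\Psi''(s).$$

For $s>3$ and fixed $i$, the approximating function is a polynomial in $a$ of degree at most $2q-1\le q+1$. The sum then vanishes by (4.2), as do $\Psi'$ and $\Psi''$. Finally, a term-by-term estimate gives $\|\Psi'(\cdot+E_1)-\Psi'-E_1\Psi''\|_{L^1(J)}\le C|\Psi|E_1^2$. ∎

We now iterate this construction. Let $m\ge2$ and $\Lambda=51(2m+1)$. Divide $[2,3]$ into $2m+1$ equal cells. Call the central cell $R$, and index the others by $2m$ letters $\omega$. Choose $a_\omega$ so that $a_\omega+J/\Lambda$ is the middle third of cell $\omega$. For words $\sigma$ of length $j$, define

$$h_j=\frac{\Lambda^{-j}}{17},\qquad t_\emptyset=\frac1{17},\qquad t_{\sigma\omega}=t_\sigma+h_ja_\omega,\qquad\Psi^{[j]}(t)=\sum_{|\sigma|=j}\Psi\Big(\frac{t-t_\sigma}{h_j}\Big).$$

The *windows* $t_\sigma+h_jJ$ of level $j$ are disjoint. The window of level zero is $[0,1]$, and all others lie in $[\frac3{17},\frac4{17}]$. We call $\Psi^{[j]}$ a *train* of level $j$. It is *admissible* if $\Psi$ has $O(m)$ knots, all in $[2,3]$, and its knots and coefficients are rationals of $O(\log m)$ bits.

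**Lemma 4.5.** *Let $k\ge1$, and let $km^{O(1)}$ admissible trains of levels at most $k$ be given. There is a circuit of type $q$ whose exact solution contains these trains and $\rho_1^{[k]}$ as nodes. It has depth at most $k+2$, circuit size $km^{O(1)}$ and coefficients of $O(k\log m)$ bits. Every $\delta$-run with $\delta\le m^{-Ck}$ stays within $m^{Ck}\delta$ of the exact solution.*

**Proof:** We construct nodes $\chi^j=(\chi^j_1,\chi^j_2)$ with exact values $(\rho_1^{[j]},\rho_2^{[j]})$. For $t'\ge0$, the ramp $t-t'$ is a node of depth zero, and $N(t-t')=[t-t']_+^q/q!$. A fixed number of ramps therefore produces $\chi^0$.

Given $\chi^j$, add the nodes $u^j_{ai}=\chi^j_1-a-\kappa_{ai}\chi^j_2$ for the required knots. For a train $\Psi^{[j]}$, add the node

$$\dot v=h_j^{-q}\sum_{a,i}\gamma_a\theta_iNu^j_{ai},\qquad v(0)=0.\tag{4.6}$$

Passing to the local time of a window changes $N$ by the factor $h_j^{q-1}$. Lemma 4.4 with zero errors then shows that $v=\Psi^{[j]}$. This also produces $\chi^{j+1}$, because $\rho_l^{[j+1]}$ is the admissible train of level $j$ with profile $\sum_\omega\rho_l(\Lambda(s-a_\omega))$. The bounds on depth, size and coefficients follow.

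Now consider a $\delta$-run. We choose shifted times $\tilde t_\sigma$, with disjoint shifted windows, and estimate the total variation $V_j$ on $[0,1]$ of

$$e^j(t)=\chi^j(t)-\sum_{|\sigma|=j}(\rho_1,\rho_2)\Big(\frac{t-\tilde t_\sigma}{h_j}\Big).$$

Since $e^j(0)=0$, we have $\|e^j\|\le V_j$. Taking $\tilde t_\emptyset=t_\emptyset$ gives $V_0\le C\delta$.

Suppose that $(2m)^k(V_j+\delta)$ is below a small absolute constant. Outside the shifted windows, $u^j_{ai}\le-1$. On the shifted window of $\sigma$, apply Lemma 4.4 with

$$(E_1,E_2)=e^j(\tilde t_\sigma),\qquad\varrho=C\big(\delta+\text{variation of $e^j$ on this window}\big).$$

Taking the windows in order shows that $Nu^j_{ai}$ vanishes outside them, so the lemma does apply to each one. Let $v$ be any node (4.6). Summing (4.4) over the windows shows that

$$v(t)-\sum_{|\sigma|=j}\Psi\Big(\frac{t-\tilde t_\sigma}{h_j}+e^j_1(\tilde t_\sigma)\Big)$$

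has total variation at most

$$m^C\big(V_j+(2m)^j(\delta+V_j^2)\big)\le m^C\big(2V_j+(2m)^k\delta\big).\tag{4.7}$$

Define $\tilde t_{\sigma\omega}=\tilde t_\sigma+h_j(a_\omega-e^j_1(\tilde t_\sigma))$. The children of $\sigma$ receive a common small shift, so their windows are disjoint and lie in the shifted window of $\sigma$. With this definition, (4.7) also bounds $V_{j+1}$.

By induction, $V_j\le m^{O(k)}\delta$ for $j\le k$, and the smallness condition holds when $\delta\le m^{-Ck}$ with $C$ large. Each total shift is at most $\sum_jh_jV_j$. A train has $m^{O(k)}$ terms, each $m^{O(k)}$-Lipschitz, so removing the shifts costs only $m^{O(k)}\delta$. ∎

A circuit *produces a signal $v^*$ with weight $W$* if the following conditions hold.

- The number of nodes and all sums $|v_i(0)|+|\beta_i|+\sum_j|w_{ij}|$ are at most $W$.
- There is an output node $o$ that feeds no other node.
- Every $1/W$-run satisfies $|v_i|\le W$ for all $i$, and $|v_o-v^*|\le1/10$.

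These conditions persist when $W$ increases, so we take $W$ to be a large integer. A signal *reports* a statement if $v^*\equiv-1$ when the statement is false, and $v^*\ge1$ on a subinterval of $[0,\frac14]$ of length $1/100$ when it is true.

**Lemma 4.6.** *Let $q\in\{1,2,3\}$, $k\ge1$ and $m=2^\mu$ with an integer $\mu\ge1$. The following circuits of type $q$ and depth $O(k)$ can be constructed in time $(km)^{O(1)}$.*

*(a) A circuit of size $km^{O(1)}$ that produces, with weight $m^{O(k)}$, a signal taking the values $-2$ and $2$ alternately at $(2m)^k$ points of $[0,\frac14]$.*

*(b) Given a 3-CNF formula in $k\mu$ variables without repeated clauses, a circuit of size $(km)^{O(1)}$ that reports its satisfiability with weight $m^{O(k)}$.*

*(c) For $m=2$, given a sentence $\exists\xi_1\forall\xi_2\cdots\exists\xi_k\,\phi$ with $\phi$ as in (b), a circuit of size $k^{O(1)}$ that reports its truth with weight $2^{O(k^2)}$.*

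**Proof:** First let $q\le2$. For (a), take $v_o=\chi^k_1-2$ in Lemma 4.5.

For (b) and (c), label the cells to the left of $R$ by $(\xi,+)$ and those to its right by $(\xi,-)$, where $\xi\in\{0,1\}^\mu$. A word of length $k$ then assigns values to $k\mu$ variables, $\mu$ at each level. Put $R_\sigma=t_\sigma+h_{|\sigma|}R$. Fix a profile consisting of a bump with values in $[0,1]$ followed by the negative of that bump. A *doublet* is a copy of this profile, rescaled in time to fill a given interval. The following signals are admissible trains.

- For a literal assigned at level $j$, take a nonnegative signal equal to one on the windows of level $j$ where the literal is true, and zero on the other windows of that level. It is a train of level $j-1$, with a rounded trapezoid in each relevant cell.
- Let $u^{\rm on}$ and $u^{\rm off}$ have a doublet in the first and the last cell, respectively, of each window of level $k$.
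- For $1\le j\le k$, let $u_j^\pm$ have a doublet in $R_\sigma$ for each word $\sigma$ of length $j$ whose last sign is $\pm$. These are trains of level $j-1$.

For such a sum $u$ of doublets, $Nu$ consists of one nonnegative pulse within each doublet. The pulses have a common rational area, which is at least $m^{-O(k)}$. Suppose that $\ell\ge0$ and that, on each doublet, either $\ell\equiv0$ or $\ell\ge1$. Then $N(u-\ell)$ retains exactly the pulses on which $\ell\equiv0$. Write $\langle u\mid\ell\rangle$ for $N(u-\ell)$ divided by the common area.

For a clause $\Gamma$, let $X_\Gamma$ be the sum of its literal signals, and define

$$\dot\ell_k=\sum_\Gamma\big(\langle u^{\rm on}\mid X_\Gamma\rangle-\langle u^{\rm off}\mid X_\Gamma\rangle\big),\qquad\ell_k(0)=0 .$$

Then $\ell_k\ge0$, and on $R_\sigma$ with $|\sigma|=k$ it equals the number of clauses violated by $\sigma$. For (b), take $\dot v_o=2\langle u_k^+\mid\ell_k\rangle$ with $v_o(0)=-1$. This node stays at $-1$ if the formula is unsatisfiable. Otherwise it is at least one on $[\frac4{17},\frac14]$.

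For (c), call a word of length $k$ *good* if it satisfies $\phi$, and call a shorter word good if none of its children is good. Goodness does not depend on the signs. The sentence is true exactly when the empty word is not good. For $j=k,\dots,1$, define

$$\dot\ell_{j-1}=\langle u_j^+\mid\ell_j\rangle-\langle u_j^-\mid\ell_j\rangle,\qquad\ell_{j-1}(0)=0 .$$

By downward induction, $\ell_j\ge0$, and on $R_\sigma$ with $|\sigma|=j$ it is an integer that vanishes exactly when $\sigma$ is good. Indeed, within a window of level $j-1$, the node $\ell_{j-1}$ gains one for each good child to the left of the central cell, and loses the same total to its right. The output $v_o=2\ell_0-1$ therefore reports the sentence, since $R_\emptyset$ has length $1/85$.

Each layer added after Lemma 4.5 multiplies the error of a run by at most $m^{O(k)}$. There are $O(1)$ such layers in (b) and $O(k)$ in (c), which gives the stated weights.

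For type 3, start from the circuit of type 1 and weight $W$, and put $\zeta=W^{-3}$. Give each node $v_j$ other than the output a twin $v_j'$, with the same right-hand side and initial value $v_j(0)+\zeta$. Replace $[v_j]_+$ everywhere by

$$\big([v_j']_+^2-[v_j]_+^2\big)/(2\zeta).$$

In a $W^{-8}$-run, $|v_j'-v_j-\zeta|\le2W^{-8}$. As long as $|v_j|\le W+1$, the replacement differs from $[v_j]_+$ by at most $CW^{-3}$. The original nodes then form a $1/W$-run of the original circuit, so $|v_j|\le W$, and by continuity this remains so on $[0,1]$. The new circuit produces the same signal with weight $W^8$. ∎

### 4.3. From circuits to quadratic programs

Associate the types $1,2,3$ with (M), (P), (C), respectively.

**Lemma 4.7.** *Let a circuit of type $q$ and depth $D\ge1$ produce $v^*$ with weight $W$, and put $\tau=W^{-4}$. There are a nearest-point instance, of dimension at most a constant times the circuit size, and a number $\varepsilon$ with*

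$$\varepsilon\ge W^{-CD}\quad(q=1,2),\qquad\varepsilon\ge W^{-C3^D}\quad(q=3),$$

*such that the associated dynamics has the following properties.*

*(1) For some 3-Lipschitz affine function $y_o$ of the state and some $\alpha\ge3\varepsilon$, one has $|y_o(z(\tau s))/\alpha-v^*(s)|\le1/10$ on $[0,\frac14]$.*

*(2) Suppose that $v^*$ reports a statement. For a designated coordinate $x_o$, the number $\exp(-1)x_o(0)-x_o(1)$ is zero if the statement is false, and is at least $\varepsilon$ if it is true.*

*The construction takes time polynomial in the encoding length of the circuit and in $\log(1/\varepsilon)$.*

**Proof:** On a nearest-point instance, put $y=g(x)$ for (P), and $y=\lambda+g(x)$ for (M) and (C). Then $\nu=Ny$ componentwise, and

$$\dot y=-y-b-G\nu+\Xi,\qquad G=AA^\top,\tag{4.8}$$

where $\Xi=0$ for (P), $\Xi=\nu$ for (M), and $\Xi=\nu+\lambda-\lambda^2$ for (C). In the last case $0\le\lambda_i(t)\le\int_0^t\nu_i$. In all cases, therefore,

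$$|\nu_i(t)|+|\Xi_i(t)|\le3\max_{s\le t}[y_i(s)]_+\tag{4.9}$$

as long as $t\le1$ and the maximum is at most one.

*Construction.* Add to the circuit a timer node with $\dot v_0=1$ and $v_0(0)=-1/2$. Use one constraint per node. Put $\alpha_0=\tau^2$, and for the other nodes put

$$\alpha_i=\tau^{12+4d(i)}\quad(q=1,2),\qquad\alpha_i=\tau^{12\cdot3^{d(i)}}\quad(q=3).$$

Under the substitution $y_i(t)=\alpha_iv_i(t/\tau)$, one has $\nu_i(t)=\bar\alpha_iNv_i(t/\tau)$, where $\bar\alpha_i$ equals $\alpha_i$, $\tau\alpha_i$, $\alpha_i^2$ for $q=1,2,3$. Prescribe

$$b_i=-\frac{\alpha_i\beta_i}\tau,\qquad G_{ij}=G_{ji}=-\frac{w_{ij}\alpha_i}{\tau\bar\alpha_j}\quad(w_{ij}\ne0),\qquad G_{0o}=G_{o0}=\tau^2,$$

and let the other off-diagonal entries vanish. Each off-diagonal entry has absolute value at most $W\tau^2$.

Take $A=[\,I\ \ B\,]$, where $B$ has one column for each coupled pair $\{i,j\}$, with entries $\tau$ and $G_{ij}/\tau$ in these two rows. Then $AA^\top=I+BB^\top$ has the prescribed off-diagonal entries, and $\|B\|^2\le4W^4\tau^2\le1$. The absolute row sums of $G$ are at most three. Put $y_i(0)=\alpha_iv_i(0)$ and $x(0)=(y(0)+b,0)$. This is a nearest-point instance. Set $\alpha=\alpha_o$ and $\varepsilon=\tau^2\bar\alpha_o$.

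*Proof of (1).* After the substitution, equation $i$ of (4.8) is the circuit equation (4.1) plus three kinds of terms:

- terms that involve node $i$ alone;
- reverse couplings from nodes $j$ with $\alpha_j\le\alpha_i$, including the action of $o$ on the timer;
- the action of the timer on $o$.

While all $|v_j|\le W+1$, inequality (4.9) and the bound on the row sums show that the first two kinds total at most $C\tau W\le1/W$. The third is absent until the timer reaches zero. In a $1/W$-run, all $|v_j|\le W$, and the timer is negative on $[0,\frac14]$. By continuity, the rescaled trajectory is a $1/W$-run on that interval. This proves (1).

*Proof of (2).* Column $o$ of $A$ is a unit vector, so $\dot x_o=-x_o-\nu_o$ and

$$\exp(-1)x_o(0)-x_o(1)=\int_0^1\exp(t-1)\,\nu_o(t)\,dt .$$

If the statement is true, part (1) bounds this integral below by $c\tau\bar\alpha_o\ge\varepsilon$.

If it is false, it suffices to show that $y_o<0$ on $[0,1]$. Suppose that $t^*\le1$ is the first zero of $y_o$. On $[0,t^*]$ we have $\nu_o=\Xi_o=0$. Replace $y_o$ by

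$$\hat y_o(t)=y_o(t)+\tau^2\int_0^t\exp(s-t)\,\nu_0(s)\,ds .$$

This removes the action of the timer from (4.8), so the timer and the other nodes are decoupled on $[0,t^*]$. The estimate in part (1) now gives a $1/W$-run for real times up to $\min\{t^*,\tau\}$. Since $v^*\equiv-1$, we have $y_o\le\hat y_o<0$ there, and hence $t^*>\tau$.

The timer then satisfies $v_0\ge1/5$ on $[\frac34,1]$, so $\int_0^\tau\nu_0\ge c\tau\bar\alpha_0\ge c\tau^5$. It follows that $\hat y_o(t^*)\ge c\tau^7$. On the other hand, the nodes other than the timer have initial values and forcing terms $b_i$ bounded by $W\tau^{11}$. Applying (4.9) and Gronwall's inequality to their decoupled equations, in the maximum norm, gives $|\hat y_o(t^*)|\le CW\tau^{11}$. This is a contradiction for large $W$. ∎

### 4.4. The cost of simulation

The preceding lemmas give matching bounds. The first theorem needs no complexity hypothesis.

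**Theorem 4.8.** *There are absolute constants $c,C,r_0>0$ such that, under Assumption 1 and for $r_0\le r\le n$,*

$$n^{c\sqrt r}\le K_{\rm P}(n,r),\,K_{\rm M}(n,r)\le n^{C\sqrt r},$$

$$n^{c\log r}\le K_{\rm C}(n,r)\le n^{C\log r},\qquad K_{\rm S}(n,r)\le Cr\log n .$$

*The lower bounds hold on nearest-point instances.*

**Proof:** The upper bounds are Lemmas 4.1–4.3. For the lower bounds, let $m$ be the largest power of two not exceeding $n^{c_1}$, and put

$$k=\lfloor c_2\sqrt r\rfloor\ \text{ for (P) and (M)},\qquad k=\lfloor c_2\log r\rfloor\ \text{ for (C)},\tag{4.10}$$

with small absolute constants $c_1,c_2$. For large $r_0$, we have $m\ge2$ and $k\ge1$.

Apply Lemma 4.7 to the circuit of Lemma 4.6(a). The dimension is $km^{O(1)}$, which is at most $n$ because $k\le\sqrt n$. We have $\varepsilon\ge m^{-O(k^2)}$ for (P) and (M), and $\varepsilon\ge m^{-2^{O(k)}}$ for (C). For small $c_2$, both give

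$$\varepsilon\ge3m^{-r}\ge3n^{-r}.\tag{4.11}$$

Along any $n^{-r}$-approximation, $y_o/\alpha$ differs from its true value by at most one. By Lemma 4.7(1), it alternates in sign at $(2m)^k$ points. The approximation therefore has size at least $(2m)^k\ge n^{c_1k}$. ∎

An algorithm might find the final state without describing the trajectory. The next theorem addresses this possibility.

**Theorem 4.9.** *Consider the endpoint problem under Assumption 1.*

*(1) For inputs of length at most $n$ and $r_0\le r\le n$, accuracy $n^{-r}$ is attainable in time $n^{O(\sqrt r)}$ for* (P) *and* (M), *in time $n^{O(\log r)}$ for* (C), *and in time $n^{O(1)}$ for* (S).

*(2) Assume the ETH. There is $c'>0$ such that, for every sufficiently large fixed $r$, no deterministic algorithm solves the problem in (1) in time $O(n^{c'\sqrt r})$ for* (P) *or* (M), *or in time $O(n^{c'\log r})$ for* (C).

*(3) Let the accuracy be $2^{-p}$, with $p$ given in unary. For* (P) *and* (M), *the problem is solvable in polynomial space and is PSPACE-hard. For* (S), *it is solvable in polynomial time.*

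*The lower bounds hold on nearest-point instances.*

**Proof:** The algorithms are those of Lemmas 4.1–4.3.

For (2), fix $r$ and choose $k$ by (4.10). Given a 3-CNF formula in $n'$ variables, put $\mu=\lceil n'/k\rceil$ and $m=2^\mu$, and add unused variables as needed. Apply Lemmas 4.6(b) and 4.7. For large $n'$, the instance is written in time at most $n:=m^{C_2}$, where $C_2$ is an absolute integer. Inequality (4.11) holds as before, so by Lemma 4.7(2) an endpoint of accuracy $n^{-r}$ decides satisfiability.

An algorithm with the running time in (2) would thus decide satisfiability in time

$$O\big(2^{C_2n'/k}+2^{2C_2c'n'/c_2}\big).$$

This contradicts the ETH when $c'$ is small and $r$ is large.

For (3), apply Lemma 4.7 to the circuit of Lemma 4.6(c). Here $W=2^{O(k^2)}$ and $D=O(k)$. The instance is constructed in polynomial time, and $p=O(k^3)$ digits of its endpoint decide the quantified sentence. ∎

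**Remark 4.10.** Replacing the projection by the max operator leaves the exponent unchanged up to a constant factor, which supports grouping the two as in [1]. The reason is that $N_1$ and $N_2$ are positively homogeneous of degree one, so they act equally well on signals of every amplitude. The operator $N_3$ squares amplitudes, and only $O(\log r)$ layers remain visible at accuracy $n^{-r}$.

**Remark 4.11.** The theorems concern following a trajectory to high accuracy in the worst case. They do not say that (3.1) is hard to solve, or that (S) reaches its solution faster. No convergence statement of [1] is used, and the exponential rate asserted there needs a further hypothesis. For $f=x^2/2$, $g=x$ and $\lambda(0)>0$, the dynamics (S) gives $\dot x=-x-\lambda$ and $\frac{d}{dt}(\lambda+\ln\lambda)=x$. If $x$ decayed exponentially, $\lambda$ would have a positive limit, and $x$ would tend to the negative of that limit, a contradiction.

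## 5. Example: methods of fixed order

As an application, consider integrators for (P) or (M) that keep a prescribed order $k$ on all inputs of length at most $n$ satisfying Assumption 1. Such methods exist for every $k$. The scheme of Lemma 4.3 has global error $C(Lh)^k$, and its work per step is $(nk)^{O(k)}$ times a polynomial in $\log(1/h)$.

Under the ETH, a factor $n^{\Omega(k)}$ cannot be avoided. Suppose that a method has endpoint error $O_k(n^ah^k)$ and running time $O_k(n^ah^{-1})$ for every step size $h$, up to powers of $\log(1/h)$. It reaches accuracy $n^{-r}$ in time $n^{a+(r+a)/k+o(1)}$. Theorem 4.9(2) then gives

$$2a+r/k\ge c'\sqrt r$$

for every large $r$. Choosing $r=\lceil c'^2k^2/4\rceil$ yields $a\ge c'^2k/8-1$ for large $k$. Thus the work per step or the error constant must contain a power of $n$ that grows linearly with the order. For (S), the Taylor method attains every order with an error constant independent of $n$, and with work per step polynomial in $n$, $k$ and $\log(1/h)$.

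## 6. Conclusions

For normalized convex quadratic programs on a unit horizon, smoothness gives a provable advantage in simulation. At accuracy $n^{-r}$, with $r_0\le r\le n$, trajectories of the projected and max-based dynamics need piecewise polynomial descriptions of worst-case size $n^{\Theta(\sqrt r)}$. The cubic augmented Lagrangian needs $n^{\Theta(\log r)}$, and the analytic projection-free dynamics needs only $O(r\log n)$. Under the ETH and for large fixed $r$, the first two exponents are also optimal for computing the final state.

The hard instances are strongly convex and well conditioned, but they use data on many scales. The constants in the exponents, and the cost on randomly perturbed instances, are not determined here.
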